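# Nested Star Mixtures: Hub Depth Determines the Cost of Estimating Graphs with Small Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon mixtures describe the sparse part of a network as a disjoint union of stars. We determine what replaces the stars, and how costly it is to estimate, in subgraph-closed classes with strongly sublinear separators. These include paths, rings and all proper minor-closed classes, with no bound on the degrees. The answer depends on one invariant of the class, its hub depth. Hub depth is at most $h$ if and only if, for every $\varepsilon>0$, deleting $\varepsilon n$ edges turns each $n$-vertex member into a nested star mixture of depth $h$ and bounded width. Such a mixture can be found locally, with a constant number of adjacency-list queries per vertex. We deduce a hierarchy for the bits needed to describe a graph up to isomorphism and $\varepsilon n$ edits, the queries needed to estimate it, and the queries needed to test the hardest property. For small fixed $\varepsilon$, all three are $O(1)$ at depth 0 and $\Theta(\log n)$ at depth 1. At finite depth $h\ge2$ they are $n/(\log^{(h-2)}n)^{\Theta_\varepsilon(1)}$, with an exponent that tends to zero with $\varepsilon$.

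## 1 Introduction

A graph sequence is dense if its number of edges is quadratic in its number of vertices. A dense graph has a short approximate description, a step graphon, which can be estimated from a sample of bounded size. Sparse graphs such as stars, paths and rings all converge to the zero graphon, so they need other descriptions.

Hubs are a main source of difficulty. Kandanaarachchi and Ong (2025) model them by joining a dense graph to a disjoint union of stars. The proportions of the stars form a mass-partition, which describes the limit of the line graphs (Janson 2016) and which they estimate from the largest degrees. They leave other kinds of sparsity, such as paths and rings, for future work.

Line graph limits alone cannot supply this extension. A path and a matching have the same limit, and so do $K_{2,n}$ and two disjoint copies of $K_{1,n}$. We therefore ask for an estimate of the whole sparse graph, up to isomorphism and $\varepsilon n$ edge edits. Such an estimate gives the sorted degree sequence within $2\varepsilon n$ in $\ell^1$, and it also records how the hubs, paths and small communities fit together.

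We answer this question for classes with strongly sublinear separators. The obstruction to a short description turns out to be nesting. A hub can be strongly connected to many smaller hubs, each of which is strongly connected to many still smaller ones. We call the number of levels that a class permits its *hub depth*. For small fixed $\varepsilon$ and large $n$, the cost of description, estimation and testing is as follows.

| Hub depth | Cost |
|---|---|
| $0$ | $O(1)$ |
| $1$ | $\Theta(\log n)$ |
| $2$ | $n^{1-\delta}$ |
| $3$ | $n/(\log n)^{\delta}$ |
| $4\le h<\infty$ | $n/(\log^{(h-2)}n)^{\delta}$ |
| $\infty$ | $o(n)$, but above any given finite level once $\varepsilon$ is small enough |

Here $\delta$ lies between a positive constant depending on the class and $\varepsilon$, and a constant multiple of $\varepsilon$.

Our contributions are: (1) we introduce nested star mixtures and characterize the classes with strongly sublinear separators that they approximate at each depth; (2) we construct the approximation by a local algorithm; (3) we prove the upper and lower bounds in the table. We study only the sparse part of a mixture. Proofs are in the Appendix.

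## 2 Sparse graphs and their descriptions

Graphs are finite and simple, and every class considered contains arbitrarily large graphs. We write $\deg(X)$ for the sum of the degrees in a vertex set $X$, and $\log^{(j)}$ for the $j$-fold natural logarithm, with $\log^{(0)}n=n$.

**Definition 2.1 (Separable class).** A class $\mathcal C$ is *separable* if it is closed under subgraphs and has strongly sublinear separators. That is, for some $A$ and $\alpha<1$, each $n$-vertex member has at most $An^\alpha$ vertices whose deletion leaves components with at most $2n/3$ vertices.

Every proper minor-closed class is separable (Alon, Seymour and Thomas 1990).

Let $\operatorname{dist}(G,G')$ be the least number of edge insertions and deletions that make $G$ and $G'$ isomorphic, ignoring isolated vertices. For graphs of equal order it is attained by a bijection between their vertex sets. An algorithm knows the vertex set $[n]$. A *query* asks for the degree of a vertex or for its $i$th neighbor.

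**Definition 2.2 (Three costs).** Consider the $n$-vertex graphs $G\in\mathcal C$.

1. $\mathsf B(n,\varepsilon)$ is $\log_2$ of the size of a smallest family of graphs that comes within distance $\varepsilon n$ of every $G$.
2. $\mathsf Q(n,\varepsilon)$ is the least number of queries with which a randomized algorithm outputs, for every $G$ and with probability at least $2/3$, a graph within distance $\varepsilon n$ of $G$.
3. $\mathsf T(n,\varepsilon)$ is the maximum, over isomorphism-invariant properties of $n$-vertex graphs, of the number of queries needed to test the property. A test must distinguish, with probability at least $2/3$, graphs $G$ with the property from graphs $G$ at distance more than $\varepsilon n$ from it.

The triangle inequality gives
$$\mathsf T(n,2\varepsilon)\le \mathsf Q(n,\varepsilon).\tag{1}$$

### 2.1 Hubs inside hubs

Let $F_{h,r}$ consist of $r$ disjoint complete $r$-ary trees with $h$ levels. The leaves have level 1 and the roots have level $h$, so $F_{1,r}$ is $r$ isolated vertices. An *$\ell$-subdivision* replaces each edge by a path of length at most $\ell$.

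**Definition 2.3 (Hub depth).** An *$(h,r,\ell)$-hub forest* is obtained from an $\ell$-subdivision of $F_{h,r}$ in two steps. Replace each edge by a *bundle* of $r$ internally disjoint paths with lengths in $[2,\ell]$. Then attach $r$ pendant vertices to each vertex of level 1.

The *hub depth* $\operatorname{hd}(\mathcal C)$ is the supremum of those $h\ge1$ for which there is an $\ell$ such that $\mathcal C$ contains an $(h,r,\ell)$-hub forest for every $r$. It is 0 if there is no such $h$.

Paths, rings, wheels and unions of at most $k$ stars, taken with their subgraphs, have hub depth 0. Star forests, forests and outerplanar graphs have hub depth 1, since they contain all star forests but no bundle of three paths. Classes of bounded pathwidth have finite hub depth, since they exclude a forest as a minor. Hub forests are series-parallel, so series-parallel and planar graphs have infinite hub depth.

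### 2.2 Related work

Sparse graph limits have been developed through vertex sampling (Borgs et al. 2019) and through line graphs (Janson 2016; Kandanaarachchi and Ong 2024). These limits do not determine a graph up to $o(n)$ edits.

The closest results come from property testing. Newman and Sohler (2013) showed that every property of bounded-degree hyperfinite graphs is testable with $O(1)$ queries. Ito (2016) extended this to a class of scale-free multigraphs. Kusumoto and Yoshida (2014) obtained polylogarithmic testers for all properties of forests, and an $\Omega(\sqrt{\log n})$ lower bound for isomorphism. Babu, Khoury and Newman (2016) extended the polylogarithmic bound to outerplanar and $k$-edge-outerplanar graphs. Czumaj and Sohler (2019) and Esperet and Norin (2022) gave constant-query testers for subgraph-freeness and monotone properties in minor-closed classes of unbounded degree.

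We use several existing ideas. Lemma A.1 is a weighted form of the partition oracle of Hassidim et al. (2009). Rounding the vector of small pieces attached to a hub comes from Kusumoto and Yoshida. Lemma D.1 uses the dual-distance method of Ben-Sasson, Harsha and Raskhodnikova (2005).

Two earlier results are related in spirit. Dvořák (2016) showed that proper minor-closed classes reach bounded treedepth after deleting a small fraction of the vertex weight, with a bound depending on that fraction. Our depth is independent of $\varepsilon$ and is optimal. Iterated logarithms also occur in the exact enumeration of trees of bounded height (Pach et al. 2013).

## 3 Nested star mixtures

### 3.1 The model

Deleting the center of a star leaves single vertices. We allow the center and the leaves to be small graphs, and then iterate.

**Definition 3.1 (Nested star mixture).** For $k\ge1$, let $\mathcal M_{-1,k}$ be the graphs with at most $k$ vertices. For $h\ge0$, a graph belongs to $\mathcal M_{h,k}$ if one can delete at most $k$ vertices so that every remaining component belongs to $\mathcal M_{h-1,k}$. We call it a *nested star mixture of depth $h$ and width $k$*.

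The stars generated by a mass-partition with $k$ nonzero terms lie in $\mathcal M_{0,k}$. All star forests lie in $\mathcal M_{1,1}$.

**Lemma 3.2.** For $h\ge0$, the class $\mathcal M_{h,k}$ is separable and has hub depth $h$.

### 3.2 Finite hub depth forces a mixture

**Theorem 3.3.** Let $\mathcal C$ be separable and $0\le h<\infty$. The following are equivalent.

1. $\operatorname{hd}(\mathcal C)\le h$.
2. For every $\varepsilon>0$ there is a $k$ such that each $n$-vertex $G\in\mathcal C$ can be put in $\mathcal M_{h,k}$ by deleting at most $\varepsilon n$ edges.

For estimation we need to find the mixture without reading the graph.

**Definition 3.4 (Bag tree).** A *bag tree* on a set $V$ discards some elements and partitions the rest into bags, which are the nodes of a rooted tree. Bags may be empty. The *width* is the largest bag size, and the *height* is the largest distance from the root. Two elements are *comparable* if neither is discarded and one of their bags is an ancestor of the other. Each bag counts as its own ancestor.

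A randomized construction is *local* if, with its random choices fixed once and for all, its output at any given vertex can be computed with a number of queries bounded independently of the graph. For a bag tree, this output says whether the vertex is discarded or lies in the root. Otherwise it lists the vertex's bag and all its ancestors other than the root.

**Theorem 3.5 (Local decomposition).** Let $\mathcal C$ be separable, $\operatorname{hd}(\mathcal C)\le h<\infty$ and $\varepsilon>0$. There are a $k$ and a local construction which gives each $n$-vertex $G\in\mathcal C$ a bag tree of width at most $k$ and height at most $h+1$. It marks some non-root leaves as *pieces*, including all bags at depth $h+1$, and the following hold.

1. Each piece $P$ is connected and has $\deg(P)\le k$.
2. If the parent $B'$ of a bag $B$ is not the root, then $\deg(B)\le\deg(B')$. If in addition $B$ is a piece, it has a neighbor in $B'$.
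3. Let $G'$ keep the edges that lie inside a piece or join a piece to one of its ancestors. The expected number of other edges is at most $\varepsilon n$.

Degrees here are taken in $G$. The proof groups strongly connected hubs of similar degree, removes the groups with little weight below them, and repeats on what is left. Each repetition takes one level off an excluded hub forest.

## 4 Estimating graphs of finite hub depth

**Theorem 4.1 (The hierarchy).** Let $\mathcal C$ be separable with $\operatorname{hd}(\mathcal C)=h<\infty$, and let $\mathsf X$ be any of $\mathsf B,\mathsf Q,\mathsf T$. There are $\varepsilon_0,C>0$, depending only on $\mathcal C$, such that the following hold for each fixed $0<\varepsilon\le\varepsilon_0$ and all large $n$.

1. If $h=0$, then $\mathsf X(n,\varepsilon)=O(1)$.
2. If $h=1$, then $\mathsf X(n,\varepsilon)=\Theta(\log n)$.
3. If $h\ge2$, then for some $\delta>0$,
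$$\frac{n}{(\log^{(h-2)}n)^{C\varepsilon}}\le \mathsf X(n,\varepsilon)\le\frac{n}{(\log^{(h-2)}n)^{\delta}}.$$

The implied constants and $\delta$ depend on $\mathcal C$ and $\varepsilon$.

By Lemma 3.2, every level occurs. Part 2 reduces the known polylogarithmic bounds for forests and outerplanar graphs to $O(\log n)$, which is optimal for the hardest property. We can also say exactly how far those results extend.

**Corollary 4.2.** Let $\mathcal C$ be separable. If $\operatorname{hd}(\mathcal C)\le1$, every property is testable on $\mathcal C$ with $O(\log n)$ queries for each fixed $\varepsilon$. Otherwise, for every $\eta>0$, some property requires at least $n^{1-\eta}$ queries for some fixed $\varepsilon$ and all large $n$.

## 5 Estimating graphs of infinite hub depth

The lower bounds at depth $h$ use only the presence of hub forests of depth $h$. They therefore all apply at infinite depth. The first step of the decomposition still gives a sublinear upper bound, which completes the table.

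**Proposition 5.1.** Let $\mathcal C$ be separable with infinite hub depth, and let $\mathsf X$ be any of $\mathsf B,\mathsf Q,\mathsf T$. Then $\mathsf X(n,\varepsilon)=o(n)$ for each fixed $\varepsilon>0$. For each $j$ there is an $\varepsilon>0$ such that $\mathsf X(n,\varepsilon)\ge n/\log^{(j)}n$ for all large $n$.

## 6 Conclusions

Among separable classes, the disjoint stars of a graphon mixture occupy the first two levels of an infinite hierarchy. Paths and rings do not raise the level, while nested hubs do. The same invariant gives the depth of the mixture that is needed and the cost of estimating it.

We have counted queries and have not bounded running time. Our constants are large, and we have not determined how the exponent in Theorem 4.1(3) depends on $\varepsilon$. Estimating a nested mixture after it has been joined to a dense graph remains open.

## References

- Alon, N., Seymour, P. and Thomas, R. (1990). A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3.
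- Babu, J., Khoury, A. and Newman, I. (2016). Every property of outerplanar graphs is testable. *APPROX/RANDOM*, LIPIcs 60.
- Ben-Sasson, E., Harsha, P. and Raskhodnikova, S. (2005). Some 3CNF properties are hard to test. *SIAM J. Comput.* 35.
- Blandford, D., Blelloch, G. and Kash, I. (2003). Compact representations of separable graphs. *SODA*.
- Borgs, C., Chayes, J., Cohn, H. and Veitch, V. (2019). Sampling perspectives on sparse exchangeable graphs. *Ann. Probab.* 47.
- Chiba, N. and Nishizeki, T. (1985). Arboricity and subgraph listing algorithms. *SIAM J. Comput.* 14.
- Czumaj, A. and Sohler, C. (2019). A characterization of graph properties testable for general planar graphs with one-sided error. arXiv:1909.10647.
- Dvořák, Z. (2016). Sublinear separators, fragility and subexponential expansion. *European J. Combin.* 52.
- Dvořák, Z. and Norin, S. (2016). Strongly sublinear separators and polynomial expansion. *SIAM J. Discrete Math.* 30.
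- Esperet, L. and Norin, S. (2022). Testability and local certification of monotone properties in minor-closed classes. arXiv:2202.00543.
- Hassidim, A., Kelner, J., Nguyen, H. and Onak, K. (2009). Local graph partitions for approximation and testing. *FOCS*.
- Ito, H. (2016). Every property is testable on a natural class of scale-free multigraphs. *ESA*.
- Janson, S. (2016). Graph limits and hereditary properties. *European J. Combin.* 52.
- Kandanaarachchi, S. and Ong, C. S. (2024). Graphons of line graphs. arXiv:2409.01656.
- Kandanaarachchi, S. and Ong, C. S. (2025). Graphon mixtures. arXiv:2505.13864.
- Kusumoto, M. and Yoshida, Y. (2014). Testing forest-isomorphism in the adjacency list model. arXiv:1404.7060.
- Lipton, R. and Tarjan, R. (1980). Applications of a planar separator theorem. *SIAM J. Comput.* 9.
- Newman, I. and Sohler, C. (2013). Every property of hyperfinite graphs is testable. *SIAM J. Comput.* 42.
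- Pach, P. P., Pluhár, G., Pongrácz, A. and Szabó, C. (2013). The number of rooted trees of given depth. *Electron. J. Combin.* 20.

## Appendix A. Background

Throughout, $\varepsilon<1/2$. A *depth-$s$ minor* is a minor whose branch sets have radius at most $s$. We use four known facts about a separable class.

- **(S1)** Its graphs are $c$-degenerate for some $c\ge1$.
- **(S2)** For each $s$, its depth-$s$ minors form a separable class.
- **(S3)** For each $\eta>0$ there is a $K$ such that deleting at most an $\eta$ fraction of the vertices of any member leaves components of size at most $K$.
- **(S4)** It has $2^{O(n)}$ unlabeled graphs with at most $n$ vertices.

Facts (S1) and (S2) follow from the equivalence of separability and polynomial expansion (Dvořák and Norin 2016). Fact (S3) follows by recursive separation (Lipton and Tarjan 1980). Fact (S4) is the $O(n)$-bit encoding of Blandford, Blelloch and Kash (2003).

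**Lemma A.1 (Local partition).** Fix a separable class $\mathcal H$, numbers $\Delta\ge1$ and $R\ge2$, and $\varepsilon$. Consider graphs $\Gamma$ of maximum degree at most $\Delta$, with vertex volumes $d(v)>0$ that differ by a factor of at most $R$ along each edge. Give an edge $uv$ the cost $d(u)+d(v)$.

There are $K,\rho\ge1$ and a randomized rule that partitions every such $\Gamma$ into connected parts of size at most $K$. The part of a vertex depends only on its $\rho$-ball, including the volumes and coin tosses there. If $\Gamma\in\mathcal H$, the expected cost of the edges between parts is at most $\varepsilon d(\Gamma)$.

*Proof.* We first show that for some $K$, every such $\Gamma\in\mathcal H$ has a partition of this kind with cost at most $\varepsilon d(\Gamma)/8$. Take an integer $M\ge16\Delta(1+R)/\varepsilon$. The values $\lfloor\log_R d(v)\rfloor$ differ by at most one along an edge. Delete the residue class modulo $M$ of least volume. In each remaining component, volumes differ by a factor of at most $R^M$. Apply (S3) to each component with $\eta=1/(MR^M)$. The total volume deleted is at most $2d(\Gamma)/M$. Making the deleted vertices singleton parts gives the required partition.

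The rule works in rounds. Let $U$ be the set of unassigned vertices. Call a connected $S\subseteq U$ *loose* if $|S|\le K$ and the edges from $S$ to $U\setminus S$ cost at most $\varepsilon d(S)/2$. Each vertex of $U$ tosses a fair coin. Every loose component of the subgraph induced by the heads becomes a part.

If $\Gamma\in\mathcal H$, the first paragraph applied to $\Gamma[U]$ gives disjoint loose sets of total volume at least $d(U)/2$. Each is selected with probability at least $2^{-K(\Delta+1)}$. After a bounded number of rounds, therefore, $\mathbb E\,d(U)\le\varepsilon d(\Gamma)/(2\Delta)$. Stop there and make the remaining vertices singletons.

The edges inside the final $U$ cost at most $\Delta d(U)$. Charge each other cut edge to the first of its two parts to be selected. These edges cost at most $\varepsilon d(\Gamma)/2$ in total. Finally, each round looks only to distance $K+1$. ∎

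## Appendix B. The local decomposition

### B.1 Networks

A *network* is a finite set $V$ with volumes $d(v)>0$ and symmetric weights $w(u,v)\ge0$ on distinct pairs, such that
$$d(V)\le1,\qquad \sum_v w(u,v)\le d(u).$$
A query at $u$ either returns $d(u)$ or makes a *step*. A step returns $v$ with probability $w(u,v)/d(u)$, and otherwise returns nothing. Distinct steps use independent randomness. Each random choice in a construction is made once and reused whenever it is needed.

The *defect* of a graph $H$ with $V(H)\subseteq V$ is $d(V\setminus V(H))$ plus the weight of the unordered pairs that are not edges of $H$.

If $H$ is $c$-degenerate, it can be oriented with outdegrees at most $c$. This gives the inequality of Chiba and Nishizeki (1985):
$$\sum_{uv\in E(H)}\min\{d(u),d(v)\}\le c.\tag{2}$$
If $H$ also has defect at most $\beta$, it follows that
$$w\big(\{uv: w(u,v)<\eta\min\{d(u),d(v)\}\}\big)\le c\eta+\beta.\tag{3}$$

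The *ratio* of a pair is its larger volume divided by its smaller volume.

**Lemma B.1 (Separating scales).** Fix a separable class $\mathcal H$, a number $\varepsilon$ and any function $f:\mathbb N\to[2,\infty)$. There are $\beta>0$, $K_{\max}$ and a local construction which chooses a random $K\le K_{\max}$ and partitions any network into *clusters* of size at most $K$, with the following properties.

Let $N^*$ be the network on the clusters obtained by adding volumes and weights, and then setting to zero the weights of pairs with ratio at most $f(K)$. If some $H\in\mathcal H$ has defect at most $\beta$ in the original network, then:

1. The expected weight set to zero is at most $5\varepsilon$.
2. There is a minor $H^*$ of $H$, whose branch sets are clusters and whose edges have ratio greater than $f(K)$, with expected defect in $N^*$ at most $1/f(K)$ given $K$.

A query to $N^*$ can be simulated with a bounded number of queries.

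*Proof.* Take $c$ from (S1), and put $\eta=\varepsilon/c$ and $R_0=2$. Given $R_i$, choose $\Delta_i$ with $2(1-\eta/R_i)^{\Delta_i}\le\varepsilon$. Take $K_i,\rho_i$ from Lemma A.1 for $\Delta_i,R_i,\varepsilon$, and put
$$R_{i+1}=f(K_i)K_iR_i^{K_i}.$$
Choose $i$ uniformly from $\{0,\dots,\lceil1/\varepsilon\rceil-1\}$ and let $K=K_i$.

Every vertex makes $\Delta_i$ steps. Join $u$ and $v$ in a graph $\Gamma$ if each reached the other and their ratio is at most $R_i$. This graph is locally computable and has maximum degree at most $\Delta_i$. The clusters are the parts given by Lemma A.1.

Call a vertex *faulty* if it is outside $V(H)$ or one of its steps used a non-edge of $H$. The expected volume of faulty vertices is at most $(1+2\Delta_i)\beta$. Call a vertex *tainted* if it is within distance $\rho_i$ of a faulty vertex in $\Gamma$. Degrees and ratios in $\Gamma$ are bounded, so the expected tainted volume is at most $C_i\beta$, with $C_i$ independent of $\beta$. Choose $\beta$ so that
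$$(2C_i+1)\beta\le\min\{\varepsilon,1/f(K_i)\}$$
for all possible $i$.

An untainted vertex gets the same part in $\Gamma$ as in $\Gamma\cap H\in\mathcal H$, when the same coins are used. Hence the cut edges of $\Gamma$ have expected weight at most $\varepsilon+C_i\beta$.

A cluster containing $u$ has volume between $d(u)$ and $K_iR_i^{K_i}d(u)$. So the weight of a pair with ratio above $R_{i+1}$ is never set to zero. Apart from the cut edges of $\Gamma$, this leaves three kinds of pairs.

- Pairs with ratio in $(R_i,R_{i+1}]$ have expected weight at most $\varepsilon$, by the choice of $i$.
- The pairs in (3) have weight at most $\varepsilon+\beta$.
- Any other pair with ratio at most $R_i$ is missing from $\Gamma$ with probability at most $\varepsilon$.

Adding these bounds proves part 1.

Let $H^*$ have as vertices the clusters that induce connected subgraphs of $H$. Join two of them if $H$ has an edge between them and their ratio exceeds $f(K)$. All other clusters consist of tainted vertices. The expected defect is therefore at most $(2C_i+1)\beta$, which proves part 2.

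To step from a cluster $X$, choose $u\in X$ with probability $d(u)/d(X)$, step from $u$, find the cluster reached, and check the ratio. ∎

### B.2 Removing one level

The *error* of a bag tree on a network is the discarded volume plus the weight of the incomparable pairs. It is always at most 2. The tree is *monotone* if no bag has larger volume than its parent, except possibly when the parent is the root.

**Proposition B.2.** Fix $j\ge0$, a separable class $\mathcal H$, a function $r:\mathbb N\to\mathbb N$ and $\varepsilon$. There are $0<\beta\le1$, $\ell$, $k$ and a local construction which gives every network a monotone bag tree of height at most $j$ and width at most $k$. Its expected error is at most $\varepsilon$ whenever some $H\in\mathcal H$ has defect at most $\beta$ and contains no $m$-subdivision of $F_{j+1,r(m)}$ for any $m\le\ell$.

*Proof.* We use induction on $j$. For $j=0$, take $\ell=1$ and $\beta=\varepsilon/4$. Put the vertices of volume at least $\varepsilon/(4r(1))$ in the root and discard the others. Since $H$ has fewer than $r(1)$ vertices, the discarded volume is at most $\varepsilon/2$, and the error is at most $\varepsilon$.

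Let $j\ge1$. We obtain expected error at most $18\varepsilon$, which suffices after rescaling.

*Parameters.* For each integer $K$, make the following choices in order.

1. Let $\mathcal H^*$ be the depth-$K$ minors of $\mathcal H$, and $\mathcal H'$ the depth-1 minors of $\mathcal H^*$. Let $c^*,c'$ be their degeneracy bounds.
2. Choose an integer $t\ge1/\varepsilon$ with $(1-\varepsilon/c^*)^t\le\varepsilon$. Put $\varepsilon'=\varepsilon/t^2$ and $r'(m)=Kr(2mK)$.
3. Apply the induction hypothesis to $j-1,\mathcal H',r',\varepsilon'$, obtaining $\beta',\ell',k'$.
4. Let $s$ exceed the order of every $2m$-subdivision of $F_{j+1,r'(m)}$ with $m\le\ell'$.
5. Put $f(K)=R=(2t(s+1)+3+c')/(\beta'\varepsilon')$.

Now apply Lemma B.1 with this $f$, and use its $\beta$. Let $\ell$ and $k$ be the maxima of $2K\ell'$ and $Kk'$ over $K\le K_{\max}$.

Condition on $K$ and work in $N^*$, with weights $w^*$. “Smaller” and “larger” refer to volume. Write $\beta^*$ for the defect of $H^*$, so that $\mathbb E\beta^*\le1/R\le\varepsilon$.

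*The next network.* Each vertex of $N^*$ makes $t$ steps, and is *flagged* if it reaches a smaller vertex. Let $N'$ consist of the flagged vertices, with their volumes and with weights
$$w'(a,b)=w^*(a,b)+\sum_u\frac{w^*(a,u)\,w^*(u,b)}{d(u)}.\tag{4}$$
The sum is over unflagged $u$ smaller than both $a$ and $b$. The weights at $a$ sum to at most $d(a)$. A step in $N'$ is simulated by at most two steps in $N^*$, followed by checks of flags and volumes.

*The next graph.* This graph is used only in the analysis. Let $V(H')$ be the flagged vertices of $H^*$ whose degree in $H^*$ is at least $s$. An unflagged vertex *serves* a pair in $V(H')$ if it is adjacent to both members in $H^*$ and smaller than both. Choose a maximal matching between pairs and their servers. The edges of $H'$ are the matched pairs and the edges of $H^*$ inside $V(H')$. Then $H^*$ contains a 2-subdivision of $H'$, so $H'\in\mathcal H'$.

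Suppose $H'$ contains an $m$-subdivision of $F_{j,r'(m)}$ with $m\le\ell'$. Then $H^*$ contains a $2m$-subdivision whose level-1 vertices have degree at least $s$. Adding new neighbors greedily extends it to a $2m$-subdivision of $F_{j+1,r'(m)}$.

We lift this to $H$. In each branching cluster, $Kr(2mK)$ paths leave towards children, so $r(2mK)$ of them leave from a single vertex. Keep these children and make that vertex the branch vertex. Route each path through its connected clusters. This gives a $2mK$-subdivision of $F_{j+1,r(2mK)}$ in $H$, a contradiction. Thus $H'$ satisfies the exclusion condition for the induction.

*Its defect.* Let $w^-(v)$ be the $w^*$-weight from $v$ to smaller vertices. The probability that $v$ is flagged is at most $tw^-(v)/d(v)$. If $v$ has degree below $s$ in $H^*$, the edges of $H^*$ contribute at most $s\,d(v)/R$ to $w^-(v)$. So the volume $x$ of flagged vertices outside $V(H')$ satisfies
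$$\mathbb Ex\le \mathbb E\beta^*+t\,(s/R+\mathbb E\beta^*)\le\frac{1+t(s+1)}R.$$

Now consider (4) on the non-edges of $H'$. Pairs with an end outside $V(H')$ contribute at most $x$. Terms involving a non-edge of $H^*$ contribute at most $\beta^*$. In every other term, $u$ serves an unmatched pair, so $u$ is matched by maximality. All terms with a given $u$ sum to at most $d(u)$. A server matched to $\{a,b\}$ has volume at most $\min\{d(a),d(b)\}/R$, so by (2) these terms sum to at most $c'/R$.

The defect of $H'$ is therefore at most $2x+\beta^*+c'/R$, which has expectation at most $\beta'\varepsilon'$. It exceeds $\beta'$ with probability at most $\varepsilon'$. Apply the inductive construction to $N'$ with fresh randomness. Its error $e'$ satisfies $\mathbb Ee'\le3\varepsilon'$.

*Extending the tree.* Each unflagged $u$ makes $t$ fresh steps. Let $A(u)$ be the set of larger, flagged, non-discarded vertices that it reaches. Attach $\{u\}$ below a deepest bag meeting $A(u)$, breaking ties by label. If $A(u)$ is empty, attach it below the root. Finally, replace each cluster by its vertices. The resulting tree is local and monotone, with the required height and width.

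*The error.* Lemma B.1 accounts for expected weight at most $5\varepsilon$, after averaging over $K$. The discarded volume, the pairs with a discarded end, and the incomparable pairs of flagged clusters contribute at most $2e'$ together.

Pairs of $N^*$ whose larger end is unflagged have expected weight
$$\mathbb E\sum_v w^-(v)\big(1-w^-(v)/d(v)\big)^t\le1/t\le\varepsilon.$$

Every remaining pair has an unflagged smaller end $u$ and a flagged, non-discarded larger end $a$. By (3) with $\eta=\varepsilon/c^*$, those with $a\notin A(u)$ have expected weight at most $\varepsilon+\mathbb E\beta^*+(1-\eta)^t\le3\varepsilon$.

If $a\in A(u)$ is incomparable with $u$, then $A(u)$ contains an incomparable pair. Given $N'$ and its tree, the probability that $A(u)$ contains such a pair is at most
$$t^2\sum_{\{a,b\}}\frac{w^*(u,a)\,w^*(u,b)}{d(u)^2},$$
where the sum is over incomparable pairs of flagged vertices larger than $u$. Multiply by $d(u)$ and sum over $u$. By (4), the result is at most $t^2e'$, whose expectation is at most $3\varepsilon$.

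The total is at most $5\varepsilon+6\varepsilon'+\varepsilon+3\varepsilon+3\varepsilon\le18\varepsilon$. ∎

### B.3 From graphs to networks

From now on, $c$ is the degeneracy bound of $\mathcal C$. Degrees thus sum to at most $2cn$.

**Lemma B.3 (Pieces and hubs).** Fix a separable class $\mathcal C$, a number $\varepsilon$ and any $f:\mathbb N\to\mathbb N$. There is a local construction which chooses a bounded random $K$ and divides the vertices of $G\in\mathcal C$ into:

- hubs, of degree greater than $f(K)$;
- connected pieces $P$, with $|P|\le K$ and $\deg(P)\le K$;
- discarded vertices.

In expectation, all but $\varepsilon n$ edges lie inside a piece or join a piece to a hub. The number of queries per vertex is bounded in terms of $\mathcal C,\varepsilon,K$ alone.

*Proof.* Put $D_0=\lceil6c^2/\varepsilon\rceil$. Given $D_i$, apply Lemma A.1 with degree bound $D_i$, unit volumes and accuracy $\varepsilon/3$. Let $K_i$ be $D_i$ times its bound on part size, and put $D_{i+1}=D_i+f(K_i)$.

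Choose $i$ uniformly among the first $\lceil6c/\varepsilon\rceil$ indices and let $K=K_i$. Partition the subgraph on the vertices of degree at most $D_i$ into pieces. Discard the vertices with degree in $(D_i,D_{i+1}]$, and call the rest hubs.

The edges between pieces and the edges at discarded vertices each number at most $\varepsilon n/3$ in expectation. There are at most $2cn/D_0$ hubs, and they span at most $2c^2n/D_0\le\varepsilon n/3$ edges. The query bound follows from $D_i\le K$. ∎

**Proof of Theorem 3.5.** Choose a function $r_0$ such that $\mathcal C$ contains no $(h+1,r_0(\ell),\ell)$-hub forest for any $\ell\ge2$.

For each $K$, let $\mathcal H$ be the depth-$K$ minors of $\mathcal C$, with degeneracy bound $c_K$. Apply Proposition B.2 with
$$j=h,\qquad r(m)=r_0(m+K),\qquad \varepsilon'=\varepsilon/(2cK^2),$$
obtaining $\beta$ and $\ell$. Put $\bar r=\max_{m\le\ell}r(m)$. Choose $f(K)\ge\bar rc_KK/\beta$ larger than the order of every $(h+1,r(m),m+K)$-hub forest with $m\le\ell$. Apply Lemma B.3 with this $f$.

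Put $M=2cn$, and let $e(a,P)$ count the edges between $a$ and $P$. On the set $Z$ of hubs define a network by
$$d(a)=\frac{\deg(a)}M,\qquad w(a,b)=\frac1M\sum_{P}\frac{e(a,P)\,e(b,P)}{\deg(P)},$$
where the sum is over pieces of positive degree. To step from $a$, follow a uniform edge. If it enters a piece, follow a uniform edge-end of that piece, and return the result if it is another hub.

Assign pieces to pairs of hubs adjacent to them, using each piece at most once and giving each pair at most $\bar r$ pieces. Take a maximal such assignment. The pairs that receive a piece form a graph in $\mathcal H$, so at most $\bar rc_K|Z|$ pieces are assigned. Let $H$ be the graph on $Z$ formed by the pairs that receive $\bar r$ pieces.

By maximality, an unassigned piece contributes weight only to edges of $H$. Each piece contributes at most $K/M$ in total, and $|Z|\le M/f(K)$. Hence $H$ has defect at most $\beta$.

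Suppose $H$ contained an $m$-subdivision of $F_{h+1,r(m)}$ with $m\le\ell$. The assigned pieces would turn its edges into disjoint bundles with path lengths in $[2,K+1]$. Since hubs have degree above $f(K)$, we could add the pendant vertices greedily. This would give an excluded hub forest in $G$. Proposition B.2 therefore gives a bag tree on $Z$ whose error $e'$ has expectation at most $\varepsilon'$.

Attach each piece below a deepest bag containing one of its hub neighbors, or below the root if there is none. Parts 1 and 2 hold, since $f(K)\ge K$.

At most $Me'$ edges meet discarded hubs. Any other lost edge between a piece and a hub belongs to a piece with two incomparable hub neighbors. Such a piece contributes at least $1/(KM)$ to $e'$ and meets at most $K$ edges. The expected number of lost edges is thus at most
$$\varepsilon n+\mathbb E\big[(1+K^2)Me'\big]\le3\varepsilon n.$$
Rescale $\varepsilon$, and let $k$ bound all possible values of $K$ and all widths. ∎

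## Appendix C. Upper bounds

We prove the upper bounds of Theorem 4.1 for every $\varepsilon$, assuming only $\operatorname{hd}(\mathcal C)\le h$. By Markov's inequality and rescaling, it suffices to achieve expected error $O(\varepsilon n)$ with a constant depending only on $h$. The bounds on $\mathsf T$ then follow from (1). For $\mathsf B$, we fix an outcome of the construction that loses at most $\varepsilon n$ edges.

### C.1 Sampling and rounding

Given a subgraph $G'$ of $G\in\mathcal C$ and a vertex set $Z$, a *fragment* is a component $X$ of $G'-Z$ together with its edges to $Z$. Its size $|X|$ counts only its vertices outside $Z$.

**Lemma C.1.** Suppose a collection of fragments is divided into at most $N$ categories, and each fragment $X$ has at most $\kappa|X|$ edges. Suppose also that fragments in one category have equal size and differ by at most $\varepsilon|X|$ edits under a bijection fixing $Z$.

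1. Observing the fragments and categories of $\lceil N\kappa^2/\varepsilon^2\rceil$ uniform vertices gives an estimate of the union of the collection. Its expected error, under a map fixing $Z$, is at most $3\varepsilon n$. Sampled vertices outside the collection need only be recognized as such.
2. If $Z$ and one fragment from each category have at most $n'\le n$ vertices in total, then $O(n'\log(2n/n'))$ bits describe this union within $\varepsilon n$ edits.

*Proof.* Replacing every fragment by a representative of its category costs at most $\varepsilon n$ edits. Let category $\tau$ have $c_\tau$ fragments of size $s_\tau$, and put $p_\tau=c_\tau s_\tau/n$. The empirical frequencies from $q$ samples satisfy
$$\mathbb E\sum_\tau|\hat p_\tau-p_\tau|\le\sum_\tau\sqrt{p_\tau/q}\le\sqrt{N/q}.\tag{5}$$
Output $\hat c_\tau$ copies of an observed representative, where $\hat c_\tau$ is the integer nearest to $n\hat p_\tau/s_\tau$. Since $c_\tau$ is an integer, rounding at most doubles the error. Correcting the multiplicities therefore costs at most $2\kappa n\sqrt{N/q}\le2\varepsilon n$ edits in expectation.

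For part 2, record the subgraph formed by $Z$ and the representatives, mark $Z$, and record the multiplicities. By (S4), there are at most $2^{O(n')}\binom{n+n'}{n'}$ possibilities. ∎

We also need to round vectors. Fix $p$ and $\gamma>0$. For $z\in\mathbb Z_{\ge0}^p$ with $2^b\le\|z\|_1<2^{b+1}$, let $\bar z$ round each coordinate down to a multiple of $\lceil\gamma2^b/p\rceil$. Put $\bar 0=0$. Each $b$ gives at most $(2p/\gamma+1)^p$ values, so
$$\|z-\bar z\|_1\le\gamma\|z\|_1,\qquad \#\{\bar z:\|z\|_1\le\sigma\}=O(\log2\sigma).\tag{6}$$

**Lemma C.2.** Fix $k,\kappa,\varepsilon$ and a labeled set $S$ with $|S|\le\kappa$. Consider graphs on $X\cup S$ with $|X|=\sigma$ and no edges inside $S$. Assume $X$ has a bag tree of width at most $k$ and height at most 2, with nothing discarded, in which adjacent vertices of $X$ are comparable.

These graphs can be divided into $(2\sigma)^{O(1)}$ classes so that two graphs in one class differ by at most $\varepsilon\sigma$ edits fixing $S$.

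*Proof.* For each graph, fix such a tree and an order on each bag. Record the graph on $S$ and the root. A *branch* is a child $B$ of the root together with its children. It is determined by two items:

- the type of $B$, meaning its internal edges and its edges to $S$ and the root;
- the vector $z$ counting its children by type, where their types also include the edges to $B$.

The number of types is bounded.

In each branch, delete children to replace $z$ by $\bar z$. This deletes at most $k\gamma\sigma$ vertices. By (6), the rounded branches belong to a fixed list of $N=O(\log2\sigma)$ kinds. Let $m_\tau$ be the number of vertices in branches of kind $\tau$, and record $\lfloor m_\tau N/(\gamma\sigma)\rfloor$. These $N$ integers sum to at most $N/\gamma$, so there are at most $2^{N+N/\gamma}=(2\sigma)^{O(1)}$ records.

Two rounded graphs with the same record become isomorphic after deleting whole branches with at most $\gamma\sigma$ vertices in total. All deleted sets are closed under descendants, so each deleted vertex accounts for at most $\kappa+3k$ edges. Take $\gamma=\varepsilon/((2k+1)(\kappa+3k))$. ∎

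In the next two subsections, $G'$ and $k$ come from Theorem 3.5, and $\kappa=k(h+2)$. Every vertex has at most $\kappa$ neighbors in its ancestor bags. Discarded vertices are isolated in $G'$ and can be ignored.

### C.2 Depths zero and one

Let $h=0$ and let $Z$ be the root. The fragments are the pieces, which have a bounded number $N$ of isomorphism types fixing $Z$. Lemma C.1 gives $\mathsf Q=O(1)$. Rounding their multiplicities down to multiples of $\lceil\varepsilon n/(kN)\rceil$ loses at most $\varepsilon n$ edges, and gives $\mathsf B=O(1)$.

Let $h=1$. Lemma C.2 with $S=\varnothing$ gives $\mathsf B=O(\log n)$. For estimation, pieces directly below the root are handled as for $h=0$.

For any other child $B$ of the root, order its vertices by label. Let $z(B)$ count its child pieces by type, including their edges to $B$ and to the named root vertices. There are at most $p=O(1)$ types. Every edge of $G'$ meets a piece, so $z(B)$ determines the branch. Write $\|z\|=\sum_\tau|\tau|\,|z_\tau|$, where $|\tau|\le k$ is the order of a piece of type $\tau$.

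Sample $t$ uniform edge-ends at $B$ in $G$. Whenever one leads to a child $P$ of $B$, add $\deg(B)/(t\,e(B,P))$ to the coordinate of its type. Each child is adjacent to $B$, so this estimate of $z(B)$ is unbiased. Each coordinate has standard deviation at most $\deg(B)/\sqrt t$.

Round to the nearest integers, which gives a vector of $\ell^1$ norm at most $2\deg(B)$. Then apply (6), and call the result $y(B)$. It is computed locally and satisfies
$$\mathbb E\|y(B)-z(B)\|\le k\,(2p/\sqrt t+2\gamma)\deg(B).$$
Choose constants $t,\gamma$ so that $D=\sum_B\|y(B)-z(B)\|$ has expectation at most $\varepsilon n/k$. The vectors $y(B)$ take $N=O(\log n)$ values.

Let $c_y$ be the number of bags with $y(B)=y$. Let $p_y$ be the probability that a uniform vertex lies in a child of such a bag. Then
$$\sum_y\big|np_y-c_y\|y\|\big|\le D.$$
Estimate $p_y$ from $q=\lceil Nk^2/\varepsilon^2\rceil$ uniform vertices. For each $y\ne0$, output $\hat c_y$ branches with vector $y$, where $\hat c_y$ is the integer nearest to $n\hat p_y/\|y\|$.

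Each piece meets at most $k$ edges. Replacing every $z(B)$ by $y(B)$ therefore costs at most $kD$ edits. By (5), correcting the multiplicities costs at most $2k(\mathbb ED+n\sqrt{N/q})$ in expectation. The total is at most $5\varepsilon n$, using $O(\log n)$ queries.

### C.3 Depth at least two

Give a bag at depth $i$ the *level* $h+1-i$. For a large $\lambda$ and a constant $A$ chosen below, define
$$\lambda_0=\lambda,\qquad \lambda_{j+1}=\begin{cases}\lambda_j^A,&j\le2,\\ \exp(\lambda_j^A),&j\ge3.\end{cases}$$
A non-root bag $B$ of level $j$ is *small* if $\deg(B)\le\lambda_j$. Let $Z$ be the union of the bags with no small ancestor. Then $|Z|\le k(2cn/\lambda+1)$, and $Z$ spans at most $c|Z|$ edges.

Comparable vertices outside $Z$ have the same highest small ancestor. So each fragment $X$ lies in the subtree of a single highest small bag $B$. Call the level $j$ of $B$ the *rank* of $X$. The rank of a vertex's fragment can be found with $O(1)$ queries.

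By Theorem 3.5(2), all vertices of $X$ have degree at most $\lambda_j$ in $G$. The graph $G'$ has treedepth at most $\kappa$, so its paths have fewer than $2^\kappa$ vertices. Hence, for a constant $a$ independent of $A$, the fragment has at most $\lambda_j^a$ vertices and can be explored with at most $\lambda_j^a$ queries.

The set $S$ of neighbors of $X$ in $Z$ lies in the proper ancestors of $B$. The parent of $B$ is either the root or has degree sum greater than $\lambda_{j+1}$. Among fragments of rank $j$, there are therefore at most $2^\kappa(2cn/\lambda_{j+1}+1)$ possible sets $S$.

Define categories by rank, size and $S$, refined as follows.

- For $j\le2$, use the classes of Lemma C.2. This gives $N_j=\lambda_j^{O(1)}$ categories for each $S$.
- For $j\ge3$, use exact isomorphism types fixing $S$. This gives $N_j\le\exp(\lambda_j^{3a})$ categories for each $S$.

The constants here do not depend on $A$. Choose $A$ so that $\lambda_{j+1}\ge\lambda\,\lambda_j^aN_j$ for all $j\le h$.

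For large $\lambda$, the recursion gives $\log^{(h-2)}\lambda_{h+1}\le\lambda^{A^4+1}$. Thus the choice
$$\lambda=(\log^{(h-2)}n)^{1/(A^4+1)}$$
ensures $\lambda_{h+1}\le n$. The number of categories of rank $j$, multiplied by $\lambda_j^a$, is then $O(n/\lambda)$.

Apply Lemma C.1 separately to each rank, exploring a sampled fragment only if it has that rank. Omit the $o(n)$ edges inside $Z$. This gives $\mathsf Q=O(n/\lambda)$. Part 2 of that lemma, with $n'=O(n/\lambda)$, gives $\mathsf B=O(n\log\lambda/\lambda)$. Both are at most $n/\sqrt\lambda$ for large $n$. ∎

## Appendix D. Lower bounds

We prove the lower bounds of Theorem 4.1 assuming only $\operatorname{hd}(\mathcal C)\ge h$. Write $|x-y|$ for Hamming distance. A Hamming ball of radius $L/10$ in $\{0,1\}^L$ has at most $2^{0.47L}$ elements.

**Lemma D.1.** Let $G_x\in\mathcal C$, for $x\in\{0,1\}^L$, be graphs on $[n]$. Suppose that the answer to each query depends on at most one coordinate of $x$, determined by the query. Suppose also that, for every $x$, at most $2^{L/2}$ strings $y$ satisfy $\operatorname{dist}(G_x,G_y)\le2\varepsilon n$. If $L$ is large, then $\mathsf B(n,\varepsilon)$, $\mathsf Q(n,\varepsilon)$ and $\mathsf T(n,\varepsilon)$ are all at least $L/100$.

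*Proof.* A ball of radius $\varepsilon n$ contains $G_x$ for at most $2^{L/2}$ strings, so $\mathsf B\ge L/2$.

By the Gilbert–Varshamov bound, there is a linear code $\Lambda$ of dimension at most $L/4$ whose dual has distance greater than $L/100$. Any $\lfloor L/100\rfloor$ coordinates of a uniform word of $\Lambda$ are independent and uniform.

Consider the property of being isomorphic to some $G_x$ with $x\in\Lambda$. For uniform $y\in\{0,1\}^L$, the graph $G_y$ is more than $2\varepsilon n$ from this property with probability at least $1-2^{-L/4}$. An algorithm making at most $L/100$ queries sees the same distribution of answers for uniform $x\in\Lambda$ as for uniform $y$. Hence $\mathsf T(n,2\varepsilon)\ge L/100$. Monotonicity in $\varepsilon$ and (1) finish the proof. ∎

### D.1 Depth one

The class contains all star forests. Put $L=\lfloor\frac14\log_2n\rfloor$. For each $i\le L$, reserve vertices for $\lfloor n/(2L4^i)\rfloor$ stars with $4^i$ leaves each. For large $n$, these stars have at least $n/(4L)$ edges. Include their edges in $G_x$ exactly when $x_i=1$.

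If $x_i=1$ and $y_i=0$, every degree in $G_y$ differs from $4^i$ by at least $\frac34 4^i$. After possibly exchanging $x$ and $y$, this holds for at least $|x-y|/2$ indices. An edit changes two degrees by one, so
$$\operatorname{dist}(G_x,G_y)\ge\frac{3n\,|x-y|}{64L}.$$
Lemma D.1 applies for $\varepsilon\le1/500$ and gives $\Omega(\log n)$.

### D.2 Depth at least two

A *link* with pattern $(\ell_1,\dots,\ell_m)$ and thickness $\omega$ consists of vertices $b_0,\dots,b_m$, with $b_{i-1}$ joined to $b_i$ by a bundle of $\omega$ paths of length $\ell_i\ge2$.

Fix $\ell\ge2$ such that $\mathcal C$ contains $(h,r,\ell)$-hub forests for all $r$. We first make them uniform. In each bundle keep the paths of the most common length. Then work up the forest, keeping at each vertex, and finally among the roots, a constant fraction of the subtrees that agree in their link patterns. There are finitely many patterns, so one list $\pi_1,\dots,\pi_{h-1}$ occurs for arbitrarily large $r$.

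By closure under subgraphs, $\mathcal C$ contains every forest with $h$ levels in which the edges from level $j$ to level $j+1$ are replaced by links of pattern $\pi_j$. The thicknesses are arbitrary, and we may add pendant vertices at level 1 and isolated vertices.

**Construction.** Fix $0<\gamma\le1/2$ and let $s$ be a large integer. Put
$$b=\lfloor(\log s)/(8\gamma)\rfloor,\qquad a_1=\lceil\sqrt s\rceil,\qquad a_{i+1}=\lceil(1+\gamma)a_i\rceil.$$
For large $s$ we have $b\ge8$, $a_1\ge8$, $a_{i+1}\le2a_i$ and $a_{2b}\le s$.

Choose integers $t_2,\dots,t_h\ge8$. Take $t_h$ *nodes* at level $h$, and give each node of level $j+1$ exactly $t_j$ children for $2\le j<h$. Let $\Sigma$ be the group of level-preserving automorphisms of this forest on levels $2,\dots,h$.

For each level-2 node $v$ and each $i\le b$, add a *block* $(v,i)$ of $\lceil s/a_{2i-1}\rceil$ children of $v$. Each of them has weight $a_{2i-1}$, so the block has total weight in $[s,2s]$. The weight $\omega(u)$ of a higher node is the sum of the weights of its children. Join each node $u$ of level $j<h$ to its parent by a link of pattern $\pi_j$ and thickness $\omega(u)$.

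There are $L=b\,t_2\cdots t_h$ blocks. Give each node in block $(v,i)$ a set of $a_{2i}-a_{2i-1}$ private vertices. In $G_x$, these are adjacent to that node if $x_{v,i}=1$ and are isolated otherwise. Its degree is thus $a_{2i-1+x_{v,i}}$. List the private neighbors last, so that each query depends on at most one bit. The graph has at most $C_0sL$ vertices, where $C_0=2h\ell^2$, and may be padded with isolated vertices.

**Lemma D.2.** Write $y^\sigma_{v,i}=y_{\sigma(v),i}$. Then
$$\operatorname{dist}(G_x,G_y)\ge\frac{\gamma s}{4}\min_{\sigma\in\Sigma}|x-y^\sigma|.$$

*Proof.* Let $\phi$ be an optimal bijection. Call a pair *wrong* if $\phi$ does not preserve its adjacency, and let $D$ be the number of wrong pairs.

The *cell* of a node $u$ consists of $u$, its private vertices, and its upward link without the parent. Cells are disjoint. Call $u$ *sound* if its cell contains fewer than $\gamma\omega(u)/2$ ends of wrong pairs, counted with multiplicity. The unsound nodes have total weight at most $4D/\gamma$.

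Call the vertices of degree greater than 2 *junctions*, and give each the level of its cell. A junction in the cell of $u$ has degree in $[\omega(u),2\omega(u)]$. If $u$ is sound, its image has degree between $\frac34\omega(u)$ and $\frac94\omega(u)$. Level-1 weights lie in $[8,s]$, the common level-2 weight is at least $8s$, and weights grow by a factor of at least 8 at each later level. So the image is a junction of the same level.

Suppose that $u$, of level $j$, and its parent $v$ are both sound. Let $u=b_0,\dots,b_m=v$ be the junctions of their link. Each bundle of this link has a path whose interior meets no wrong pair. Since that path has length at least 2, its image is a path whose interior vertices have degree 2. Thus consecutive terms of $\phi(b_0),\dots,\phi(b_m)$ are joined by bundles in $G_y$.

The first $m$ terms are distinct junctions of level $j$, and the last has level $j+1$. With bundles regarded as edges, the level-$j$ junctions form disjoint paths on $m$ vertices. Each such path starts at a node and is joined to that node's parent at its other end. It follows that $\phi(u)$ is a node and $\phi(v)$ is its parent.

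If moreover $u$ lies in block $(v,i)$, then the degrees of $u$ and $\phi(u)$ are both among $a_1,\dots,a_{2b}$. They differ by less than $\gamma\deg(u)/2$, so they are equal. Hence $x_{v,i}=y_{\phi(v),i}$.

Call a level-1 node *good* if it and all its ancestors are sound. On the proper ancestors of good nodes, $\phi$ is injective and preserves levels and parents. It therefore extends from these nodes to some $\sigma\in\Sigma$. A block where $x$ and $y^\sigma$ differ contains no good node and has weight at least $s$. The level-1 nodes that are not good have total weight at most that of the unsound nodes. So $s|x-y^\sigma|\le4D/\gamma$. ∎

**Choice of parameters.** Put $L_2=b$ and $L_{j+1}=t_jL_j$, so that $L=L_{h+1}$. Let $\eta=1/(100h)$, and call a choice *admissible* if $8\le t_j\le2^{\eta L_j}$ for all $j$. There are $L/L_j$ nodes at level $j$, so an admissible choice has
$$\log_2|\Sigma|\le\sum_{j=2}^h\frac{L}{L_j}\log_2t_j\le\frac L{100}.\tag{7}$$

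Set
$$\gamma=160C_0\varepsilon,\qquad s=\big\lceil(\log^{(h-2)}n)^{24\gamma/\eta}\big\rceil,$$
where $\varepsilon$ is small enough that $24\gamma/\eta\le1/2$. For large $n$, the choice $t_2=\dots=t_h=8$ is admissible and has $C_0sL\le n$.

Raise $t_2$ one unit at a time to its largest admissible value, then do the same with $t_3$, and so on. Every choice along the way is admissible, and each increase at most doubles $L$. At the end, $L_{j+1}\ge2^{\eta L_j}$ for all $j$. For large $s$, the final values therefore satisfy
$$\log^{(h-2)}L\ge\sqrt{L_3}\ge s^{\eta/(24\gamma)}\ge\log^{(h-2)}n.$$
Hence some admissible choice has $n/2<C_0sL\le n$. Use it, and pad the graphs to $n$ vertices.

If $\operatorname{dist}(G_x,G_y)\le2\varepsilon n$, Lemma D.2 gives a $\sigma$ with
$$|x-y^\sigma|\le\frac{8\varepsilon n}{\gamma s}<\frac L{10}.$$
By (7), at most $2^{0.48L}$ strings $y$ have this property. Lemma D.1 now bounds all three costs below by $n/(200C_0s)$. For large $n$ this is at least $n/(\log^{(h-2)}n)^{C\varepsilon}$, with $C=4000C_0/\eta$. This completes the proof of Theorem 4.1. ∎

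Corollary 4.2 follows from the upper bound for $h=1$ and the lower bound for $h=2$.

## Appendix E. The characterization and infinite depth

**Proof of Lemma 3.2.** Closure under subgraphs follows by induction. To find a separator, delete the at most $k$ vertices in the definition, and repeat inside any component that still has more than $2n/3$ vertices. At most $k(h+2)$ vertices are deleted, so the class is separable.

For $r>k$, deleting $k$ vertices from an $(h+1,r,\ell)$-hub forest leaves one component intact. That component has more than $k$ vertices, and if $h\ge1$ it contains an $(h,r,\ell)$-hub forest. By induction the forest is not in $\mathcal M_{h,k}$.

Conversely, take a tree with $j$ levels, replace its edges by bundles of paths of length 2, and add any pendant vertices at its nodes. Deleting the top node and using induction shows that the result lies in $\mathcal M_{j-1,1}$. So $\mathcal M_{h,1}$ contains $(h,r,2)$-hub forests for all $r$ when $h\ge1$. ∎

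**Proof of Theorem 3.3.** If $\operatorname{hd}(\mathcal C)\le h$, take an outcome of Theorem 3.5 that loses at most $\varepsilon n$ edges. Every edge of $G'$ joins comparable vertices. Deleting bags from the root downwards shows that $G'\in\mathcal M_{h,k}$.

Now suppose that $\operatorname{hd}(\mathcal C)\ge h+1$ and statement 2 holds. Fix $\varepsilon$ small enough that Appendix D applies at depth $h+1$ with accuracy $2\varepsilon$, and that its exponent, if there is one, is below 1. Statement 2 gives a $k$ with
$$\mathsf B_{\mathcal C}(n,2\varepsilon)\le \mathsf B_{\mathcal M_{h,k}}(n,\varepsilon).$$
The left side obeys the lower bound for depth $h+1$. By Lemma 3.2, the right side obeys the upper bound for depth $h$. These bounds are incompatible for large $n$. ∎

**Proof of Proposition 5.1.** The lower bound follows from Appendix D with $h=j+2$ and $\varepsilon$ small enough that $C\varepsilon\le1$.

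For the upper bound, fix a small $\zeta>0$ and apply Lemma B.3, with $f$ chosen below. Let $Z$ be the hubs, and keep the edges inside pieces and between pieces and hubs. Categorize the pieces by their exact isomorphism types fixing $Z$.

Take a maximal matching between pieces and pairs of hubs adjacent to them. The matched pairs form a depth-$K$ minor of $G$, which is $c_K$-degenerate. So at most $c_K|Z|$ pieces are matched. The hub neighborhood of any other piece is a clique of this minor, and there are at most $2^{c_K}|Z|+1$ such cliques.

The number of categories is therefore at most $g(K)(|Z|+1)$, for a function $g$ independent of $f$. The cost of observing a piece is also bounded in terms of $K$ independently of $f$. Since $|Z|\le2cn/f(K)$, we can choose $f$ so that both the number of queries in Lemma C.1 and its parameter $n'$ are at most $\zeta n+O(1)$.

Thus $\mathsf Q\le\zeta n+O(1)$ and $\mathsf B=O(\zeta n\log(1/\zeta))$ for large $n$, where the last constant depends only on $\mathcal C$. As $\zeta$ is arbitrary, both are $o(n)$. By (1), so is $\mathsf T$. ∎
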